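# An equality constrained problem in Hilbert space for which every stable Galerkin discretization has spurious solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The augmented Lagrangian algorithm of Sachs and Sartenaer solves its subproblems on Galerkin spaces that are refined according to error bounds fixed in advance. We determine a limit of this approach. For any surjective linear constraint with infinite-dimensional kernel, we construct a smooth, weakly lower semicontinuous objective for which every run of the undiscretized algorithm converges R-linearly to the unique solution. Yet, for *every* inf-sup stable Galerkin discretization, the number of uniformly nondegenerate local minimizers at distance at least one from the solution tends to infinity. If the initial level is high enough and the initial penalty parameter small enough, the discretized algorithm has a run that stops at such a distance, whatever its positive tolerances and refinement bounds.

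The example exists as soon as the weak convexity constant exceeds the quadratic growth constant of the Lagrangian. For affine constraints, bounded Hessians and stable spaces, this threshold is exact. A second example, with one constraint, is built after product spaces and parameters have been fixed. From an open set of starting points and the exact multiplier, it defeats every warm-started descent method that solves the subproblems exactly.

**Key words:** Infinite-dimensional optimization, equality constraints, augmented Lagrangian methods, discrete approximations, spurious solutions

## 1 Introduction

We are concerned with discrete approximations of the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad c(x)=0,\quad x\in X, \tag{1.1}$$

where $f:X\to\mathbb R$, $c:X\to Y$, and $X,Y$ are real separable Hilbert spaces. Sachs and Sartenaer [14] give two algorithms based on the augmented Lagrangian

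$$\Phi(x,\lambda,\mu)=f(x)+\langle\lambda,c(x)\rangle+\frac1{2\mu}\|c(x)\|^2 .$$

Algorithm ALINF works in $X$. Algorithm ALDISCR works in nested subspaces, selected by means of two given sequences of error bounds. It is analyzed by treating discretization errors as inexactness in ALINF, under the assumption that the iterates remain in a compact set.

Suppose that a problem is so well behaved that all runs of ALINF converge. Can one choose stable subspaces and error bounds, with full knowledge of the problem, so that ALDISCR inherits this property? We show that one cannot. The reason is a smooth function $g$ with $\|\nabla g(x)\|\ge \text{const}\,\|x\|$ that has a nonzero local minimizer on every finite-dimensional subspace passing near one fixed vector. A variant has a nonzero local minimizer on every closed subspace other than $\{0\}$ and $X$.

Most related work is local or linear. Hager [9] estimates discretization errors for multiplier methods, and Kanzow and Steck [10] obtain rates and bounded penalties from error bounds. Brezzi, Rappaz and Raviart [4] treat approximations near a nonsingular solution. Spurious solutions of particular discretizations are classical [3]. For well-posed linear problems, Schaback [15] shows that a suitable discretization always exists. Arendt, Chalendar and Eymard [1] identify essential coercivity as the condition under which all Galerkin discretizations of such problems converge. The Hessian of our main example is essentially coercive at every point.

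The closest negative result we know is that of Furuya, Puthawala, de Hoop and Lassas [8]. By an orientation argument, they exclude a continuous procedure that approximates all diffeomorphisms of a Hilbert space by finite-dimensional ones. Our obstruction concerns a single problem, allows spaces tailored to it, and produces local minimizers. In variational terms, $g$ satisfies the Palais–Smale condition but violates its Galerkin version $(PS)^*$ (see [11]) for every dense nested sequence of finite-dimensional spaces.

Functions that reveal one new direction at a time are familiar from complexity lower bounds [5, 13], and we borrow that idea. Here each direction leads into a wide basin with a narrow exit. A subspace that passes near the direction either passes equally near the next one or contains a local minimizer. In finite dimension the first alternative cannot persist.

Notation is fixed in §2 and the algorithms are recalled in §3. The example is constructed in §4, and its discretizations are studied in §5.1. In §5.2 we show that its nonconvexity cannot be reduced, and in §5.3 we consider warm starts. Three proofs are placed in the appendix.

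## 2 The problem and notation

Let $\ell(x,\lambda)=f(x)+\langle\lambda,c(x)\rangle$. We use the following assumptions, in which $\sigma,\kappa>0$ and $(x_*,\lambda_*)$ is a Karush–Kuhn–Tucker (KKT) pair.

**A1:** The map $c$ is affine, with bounded surjective derivative $B$. The function $f$ is of class $C^2$, and $\|f''(x)\|\le L$ for all $x$.

**A2:** For all $x$, we have $\ell(x,\lambda_*)\ge f(x_*)+\frac\sigma2\|x-x_*\|^2$ and $f''(x)\succeq-\kappa I$.

**A3:** There is a constant $C$ such that, for all $(x,\lambda)$,
$$\|x-x_*\|+\|\lambda-\lambda_*\|\le C\big(\|\nabla_x\ell(x,\lambda)\|+\|c(x)\|\big).$$

Under A1 there is $\beta_*>0$ with $\|B^*\lambda\|\ge\beta_*\|\lambda\|$.

A *discretization* consists of nested finite-dimensional spaces $X_n\subset X$ and $Y_n\subset Y$ with dense unions. Let $P_n,Q_n$ be the orthogonal projections onto them. As in [14, §5.2], we set $f_n=f|_{X_n}$ and $c_n=Q_nc|_{X_n}$, and write $\Phi_n$ for the corresponding augmented Lagrangian. The discretization is *stable* with constant $\beta>0$ if, for all large $n$,

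$$\|P_nB^*\lambda\|\ge\beta\|\lambda\|\qquad(\lambda\in Y_n). \tag{2.1}$$

Writing $V_n=\{v\in X_n:Q_nBv=0\}$, we then have

$$\|Q_nBv\|\ge\beta\operatorname{dist}(v,V_n)\qquad(v\in X_n). \tag{2.2}$$

If $\dim Y<\infty$, then $\|(I-P_n)B^*\|\to0$, so every discretization is stable with $\beta=\beta_*/2$.

## 3 Description of the algorithms

Both algorithms of [14] derive from [6]. They take $\lambda_0$ and constants $\mu_0,\tau,\alpha_\eta,\beta_\eta\in(0,1)$, and set $\omega_0=\mu_0$ and $\eta_0=\mu_0^{\alpha_\eta}$. Each iteration makes one of two updates:

- (a) the multiplier is changed, and $(\mu_{k+1},\omega_{k+1},\eta_{k+1})=(\mu_k,\ \omega_k\mu_k,\ \eta_k\mu_k^{\beta_\eta})$;
- (b) the multiplier is kept, $\mu_{k+1}=\omega_{k+1}=\tau\mu_k$, and $\eta_{k+1}=\mu_{k+1}^{\alpha_\eta}$.

**Algorithm ALINF** (with zero stopping tolerances). Constants $0<\gamma_1<1<\gamma_2$ are given.

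1. Choose any $x_k\in X$ with $\|\nabla_x\Phi(x_k,\lambda_k,\mu_k)\|\le\omega_k$.
2. Use (a) if $\|c(x_k)\|\le\gamma_1\eta_k$, (b) if $\|c(x_k)\|\ge\gamma_2\eta_k$, and either one otherwise. In (a), $\lambda_{k+1}$ is any point within $\omega_k$ of $\bar\lambda_k=\lambda_k+c(x_k)/\mu_k$.

**Algorithm ALDISCR.** Positive null sequences $\epsilon_{c,n},\epsilon_{\Phi,n}$, tolerances $\omega_*,\eta_*$, a constant $\alpha\in(0,1)$ and a level $n_0$ with $\lambda_0\in Y_{n_0}$ are given.

1. Choose any $x_k\in X_{n_k}$ with $\|\nabla_x\Phi_{n_k}(x_k,\lambda_k,\mu_k)\|\le\omega_k/2$.
2. Stop if $\omega_k\le\omega_*$ and $\max\{\|c_{n_k}(x_k)\|,\epsilon_{c,n_k}\}\le\eta_*/2$.
3. If $\|c_{n_k}(x_k)\|\le\eta_k$, use (a) with $\lambda_{k+1}=\lambda_k+c_{n_k}(x_k)/\mu_k$. Otherwise use (b).
4. Choose $n_{k+1}\ge n_k$ with $\epsilon_{c,n_{k+1}}<\min\{\alpha\eta_{k+1},\mu_{k+1}\omega_{k+1}\}$ and $\epsilon_{\Phi,n_{k+1}}\le\omega_{k+1}/2$.

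In any infinite run, $\omega_k,\eta_k\to0$. We use two results on ALINF from [14].

- If $\mu_k\to0$, then $\mu_k\|\lambda_k\|\to0$ (Lemma 4.2 there).
- Suppose that $x_k\to x_*$, that the second derivatives are Lipschitz near $x_*$, and that the derivative of $(\nabla_x\ell,c)$ at $(x_*,\lambda_*)$ is invertible. Then $\inf\mu_k>0$ and $(x_k,\lambda_k)$ converges R-linearly (Theorems 4.7 and 4.8 there).

**Lemma 3.1** *Let A1–A3 hold and let $f\in C^\infty$. Then ALINF is well defined. In every run, $\inf\mu_k>0$ and $(x_k,\lambda_k)\to(x_*,\lambda_*)$ R-linearly.*

**Proof.** By A2, $\Phi(\cdot,\lambda,\mu)$ is bounded below, so Step 1 is possible by Ekeland's principle [7]. By A3,
$$\|x_k-x_*\|+\|\bar\lambda_k-\lambda_*\|\le C(\omega_k+\|c(x_k)\|).$$
If $\inf\mu_k>0$, then eventually $\|c(x_k)\|\le\gamma_2\eta_k$. If $\mu_k\to0$, we use
$$\|c(x_k)\|\le C\mu_k(\omega_k+\|c(x_k)\|)+\mu_k\|\lambda_k-\lambda_*\|.$$
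In both cases $c(x_k)\to0$, and hence $x_k\to x_*$. The derivative of $(\nabla_x\ell,c)$ at the solution is self-adjoint and, by A3, bounded below. It is therefore invertible, and the quoted results apply. □

## 4 Construction of the example

### 4.1 A function with local minimizers on subspaces

Fix $0<\delta\le1/25$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[1/1000,3/2]$ and supported in $[1/2000,7/4]$. Put $Z=\max|\zeta'|$ and $\xi=\delta/(24(Z+1))$. Choose a smooth $p$, supported in $(-1,1)$, with

$$|p|\le\xi,\qquad -1-\xi\le p'\le\xi,\qquad p'(0)=-1,\qquad p''(0)>0.$$

For $p'$ one may take a very narrow negative bump of depth $1+\xi$, followed by a low positive bump of equal area. The function $\Psi(u)=u+p(u)$ has a nondegenerate local minimum at $0$.

Consider an open cone $U$, a smooth function $q:U\to[0,2)$ that is constant along rays, and a *layer* $l\in\{0,\dots,4\}$. On $U$ define

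$$u(x)=\frac{\|x\|^2-1}{\delta}-1-5l-q(x),\qquad w(x)=\delta\,\zeta(q(x))\,p(u(x)), \tag{4.1}$$

and set $w=0$ elsewhere. Then $w$ vanishes outside $S=\{x\in U:q\le7/4,\ |u|\le1\}$, and

$$1+5l\delta\le\|x\|^2\le1+(5l+4)\delta<2\qquad(x\in S). \tag{4.2}$$

With $A_1=1+\zeta p'$ and $A_2=\zeta'p-\zeta p'$, we have on $U$

$$\nabla(\|x\|^2+w)=2A_1x+\delta A_2\nabla q,\qquad x\perp\nabla q. \tag{4.3}$$

Since $A_1+A_2=1+\zeta'p\ge1/2$, the bounds on $p$ give

$$\max\{A_1,A_2\}\ge1/4,\qquad \min\{A_1,A_2\}\ge-\delta/24. \tag{4.4}$$

Thus $w$ creates no critical point where $\nabla q\neq0$. On the other hand,

$$\|x\|^2+w=\text{const}+\delta\big(q+\Psi(u)\big)\qquad\text{wherever }\zeta(q)=1. \tag{4.5}$$

We shall add infinitely many such terms. Let $H\subset X$ be closed and infinite-dimensional. Split it orthogonally into infinite-dimensional parts $H^0$ and $H^1$. Choose nested spaces $E_d\subset H^0$ of dimension $d$ with dense union. For $j\ge1$ let $\pi(j)=\lfloor\log_2j\rfloor\bmod2$.

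**Lemma 4.1** *There are unit vectors $y_j\in H^{\pi(j)}$, $j\ge1$, such that*

*(i) $|\langle y_i,y_j\rangle|\le1/2$ for $i\ne j$;*

*(ii) $\sup_j|\langle y_j,v\rangle|\ge\|v\|/3$ for $v\in H$;*

*(iii) $E_d$ contains at least $\frac12\exp(d/8)$ of the $y_j$.*

**Proof.** Choose increasing sets $T_d$ of unit vectors in $E_d$, each maximal subject to (i). They are finite by compactness. By maximality, the caps $\{v:\pm\langle v,y\rangle\ge1/2\}$, $y\in T_d$, cover the unit sphere of $E_d$. Each cap has normalized measure at most $\exp(-d/8)$ [2, Lemma 2.2], which gives (iii).

Repeat the construction in $H^1$, and enumerate the two unions by the indices with $\pi(j)=0$ and $\pi(j)=1$. One of the two components of $v\in H$ has norm at least $\|v\|/\sqrt2$, so the covering property and density give (ii). □

For $j\ge2$, write $a=y_{\lfloor j/2\rfloor}$ and $b=y_j$. These vectors are orthogonal. Let $x_\perp$ be the component of $x$ orthogonal to both, and define

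$$D(x)=\langle x,a+b\rangle,\qquad N(x)=\langle x,a\rangle^2+25\|x_\perp\|^2,\qquad q_j=N/D^2.$$

Apply (4.1) to $q_j$ on $U_j=\{D>0,\ q_j<2\}$, with layer $l(j)=2\pi(j)+(j\bmod 2)$. This defines $u_j$, $w_j$ and $S_j$. We set

$$g(x)=\|x\|^2+\sum_{j\ge2}w_j(x).$$

We shall use the relations

$$N(x+sb)=N(x)\quad(s\in\mathbb R),\qquad\quad \|v\|^2\le2N(v)\quad\text{if }D(v)=0. \tag{4.6}$$

**Lemma 4.2** *The sets $S_j$ are closed and at mutual distance at least $\delta/3$. The function $g$ is nonnegative and of class $C^\infty$, each derivative of $g-\|\cdot\|^2$ is bounded, and*

$$\|\nabla g(x)\|\ge\delta\|x\|/400\qquad(x\in X). \tag{4.7}$$

*Moreover, $\nabla g(H)\subset H$.*

**Proof.** For $x\in U_j$ put $v=x-D(x)b$. By (4.6), $\|v\|\le D(x)\sqrt{2q_j(x)}\le2D(x)$. Hence $\|x\|\le3D(x)$, and (4.2) gives

$$1/3\le D\le2\quad\text{on }S_j. \tag{4.8}$$

It follows that $S_j$ is closed in $X$. It also follows that $w_j$ is smooth on $X$, with derivative bounds independent of $j$.

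Sets in different layers are at distance at least $\delta/(2\sqrt2)$ by (4.2). Suppose that $j\ne k$ have the same layer. Then $y_j,y_k$ lie in one of the spaces $H^0,H^1$, while $y_{\lfloor j/2\rfloor},y_{\lfloor k/2\rfloor}$ are distinct and lie in the other. By Lemma 4.1(i), nonzero vectors from the two planes $\operatorname{span}\{a,b\}$ make an angle of at least $60^\circ$.

On $U_j$ we have $25\|x_\perp\|^2\le2D^2\le4\|x\|^2$, so $x$ is within $24^\circ$ of its plane. Points of $S_j$ and $S_k$ therefore make an angle of at least $12^\circ$, and their distance exceeds $1/5$. This proves the separation and the smoothness of $g$. Nonnegativity follows from (4.2) and $|w_j|\le\delta\xi$.

With $v$ as above, $q_j(x+sv)=(1+s)^2q_j(x)$. Hence $\langle\nabla q_j,v\rangle=2q_j$, and
$$\|\nabla q_j\|\ge\sqrt{2q_j}/D\ge1/64$$
at points of $S_j$ with $q_j\ge1/2000$. There (4.3) and (4.4) give $\|\nabla g\|\ge\delta/256$. Everywhere else $\nabla g=2x$. This proves (4.7). Finally, $\nabla w_j(x)\in\operatorname{span}\{x,a,b\}$. □

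**Lemma 4.3** *The function $g$ is weakly sequentially lower semicontinuous. At each point, $g''$ is the sum of a multiple of the identity, with factor at least $2\delta$, and an operator of rank at most three.*

The proof is in Appendix A. We now come to the main property of $g$. Put $m=\min\{\delta/4,\ 4p''(0)/\delta\}$.

**Theorem 4.4** *Let $V\subset X$ be a closed subspace, and let $J(V)=\{j:\operatorname{dist}(y_j,V)\le1/20\}$.*

*(i) If $\lfloor j/2\rfloor\in J(V)$ and $j\notin J(V)$, there is $x^\circ\in V\cap S_j$ such that*

$$1+\delta\le\|x^\circ\|^2\le1+18\delta,\qquad \nabla g(x^\circ)\perp V,\qquad g''(x^\circ)[v,v]\ge m\|v\|^2\quad(v\in V). \tag{4.9}$$

*(ii) If $\dim V<\infty$, then $V$ contains at least $|J(V)|$ points satisfying (4.9).*

**Proof.** (i) Let $x$ be the projection of $a$ onto $V$. Then $N(x)\le17/16$ and $D(x)\ge1-\sqrt2/20$, so $q_j(x)<5/4$.

By (4.6), $N$ attains its minimum $q^\circ<5/4$ on the closed affine set $\{z\in V:D(z)=1\}$, say at $z^\circ$. Also
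$$1/400<\|z^\circ-b\|^2\le2q^\circ.$$
Thus $q^\circ\in(1/800,5/4)$, and $\zeta=1$ near $q^\circ$. Let $x^\circ$ be the positive multiple of $z^\circ$ with $u_j(x^\circ)=0$. It satisfies the norm bounds in (4.9), and (4.5) represents $g$ near $x^\circ$.

Write $v\in V$ as $v=sx^\circ+v'$ with $D(v')=0$. Since $z^\circ$ minimizes the quadratic form $N$ on the affine set, we have for small $t$

$$q_j(x^\circ+tv)=q^\circ+\frac{t^2N(v')}{D(x^\circ)^2(1+ts)^2}.$$

Hence $q_j'(x^\circ)v=0$ and $u_j'(x^\circ)v=2\langle x^\circ,v\rangle/\delta$. By (4.6) and (4.8), $q_j''(x^\circ)[v,v]\ge\|v'\|^2/4$. As $\Psi'(0)=0$, we obtain $g'(x^\circ)v=0$ and

$$g''(x^\circ)[v,v]\ge\frac\delta4\|v'\|^2+\frac{4p''(0)}\delta\langle x^\circ,v\rangle^2\ge m\|v\|^2.$$

The last step uses $\|x^\circ\|\ge1$ and $\operatorname{dist}(v,\mathbb Rx^\circ)\le\|v'\|$.

(ii) The projections onto $V$ of the $y_j$, $j\in J(V)$, are bounded and at mutual distance at least $9/10$. So $J(V)$ is finite. Of the $2|J(V)|$ indices $j$ with $\lfloor j/2\rfloor\in J(V)$, at least $|J(V)|$ lie outside $J(V)$. Apply (i) to these. The resulting points are distinct because the $S_j$ are disjoint. □

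The condition on $V$ can be removed if we give up Lemma 4.3 and nondegeneracy.

**Corollary 4.5** *On every separable infinite-dimensional Hilbert space $X$ there is a $C^\infty$ function $\tilde g$ with bounded Hessian and the following properties. It equals $\|x\|^2$ unless $1\le\|x\|^2\le2$, and $\inf_{x\ne0}\|\nabla\tilde g(x)\|/\|x\|>0$. Its restriction to every closed subspace other than $\{0\}$ and $X$ has a local minimizer of norm at least one.*

**Proof.** Take $H=X$. Add to $g$ the term (4.1) with $q=1-\langle x,y_1\rangle/\|x\|$ in the unused layer $4$. Since $\|\nabla q\|=\sqrt{q(2-q)}/\|x\|$, the gradient bound follows from (4.3) and (4.4).

If $1\notin J(V)$, the minimum of $q$ on $V\setminus\{0\}$ is attained and lies in $(1/800,1]$. By (4.5), a minimizer scaled so that $u=0$ is a local minimizer of $\tilde g|_V$.

If $1\in J(V)$, apply Lemma 4.1(ii) to a unit vector orthogonal to $V$. It shows that some index lies outside $J(V)$. Theorem 4.4(i) applies to the least such index. □

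### 4.2 The constrained problem

We add a radial function to adjust the constants in A2.

**Lemma 4.6** *Let $0<\sigma<\kappa'$. There are $h\in(0,1/8]$ and a smooth nondecreasing $\varphi$ on $[0,\infty)$ that equals $\kappa'\rho^2/2$ near $0$ and is constant on $[1,1+h]$. Moreover, $\varphi''$ is bounded, $\varphi''\ge-\kappa'$, and $\varphi(\rho)\ge\sigma\rho^2/2$.*

The proof is in Appendix B.

**Theorem 4.7** *Let $c(x)=Bx$, where $B$ is bounded and surjective with infinite-dimensional kernel. Let $0<\sigma<\kappa'<\kappa$. Construct $g$ with $H=\ker B$ and $\delta=h/12$. For all sufficiently small $\varepsilon>0$, the function*

$$f(x)=\varphi(\|x\|)+\varepsilon g(x) \tag{4.10}$$

*is of class $C^\infty$ and satisfies A1–A3 with $(x_*,\lambda_*)=(0,0)$. It is weakly sequentially lower semicontinuous, and each $f''(x)$ is a positive multiple of the identity plus an operator of finite rank. In particular, the conclusions of Lemma 3.1 hold.*

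**Proof.** The Hessian of $\varphi(\|x\|)$ equals $\varphi''$ in the radial direction and $\varphi'/\|x\|\ge0$ on its orthogonal complement. So A1 and A2 hold if $\varepsilon\sup\|g''\|\le\kappa-\kappa'$. Semicontinuity and the form of the Hessian follow from Lemma 4.3 and the monotonicity of $\varphi$.

On the shell $1\le\|x\|^2\le1+24\delta$ we have $f=\text{const}+\varepsilon g$. Outside it, both terms of (4.10) have gradients that are nonnegative multiples of $x$. Thus $\|\nabla f\|\ge\varepsilon\|\nabla g\|$ everywhere.

Let $\Pi$ be the projection onto $H$. Since $\nabla f(H)\subset H$ and $\Pi B^*=0$,

$$\frac{\varepsilon\delta}{400}\|\Pi x\|\le\|\Pi\nabla f(\Pi x)\|\le\|\nabla_x\ell(x,\lambda)\|+L\|x-\Pi x\|.$$

Together with $\beta_*\|x-\Pi x\|\le\|Bx\|$ and $\beta_*\|\lambda\|\le\|\nabla_x\ell(x,\lambda)\|+L\|x\|$, this proves A3. □

## 5 Approximation of the problem

### 5.1 Spurious solutions

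Every discretization of the problem of Theorem 4.7 contains its exact solution and multiplier. The failure below is therefore not caused by poor approximation of the solution.

**Theorem 5.1** *Consider the problem of Theorem 4.7. There is $\theta>0$, depending only on $g$, such that the following holds for every discretization that is stable with constant $\beta$.*

*(i) The number of local minimizers $x$ of the discrete problem with $\|x\|\ge1$ and $f''(x)\succeq\varepsilon mI$ on $V_n$ tends to infinity with $n$. It is at least $\frac12\exp(d/8)$ once every unit vector of $E_d$ is within $1/20$ of $V_n$.*

*(ii) Let $n_0$ be large enough, depending only on the spaces, and suppose that*

$$\mu_0\left(\frac{\|\lambda_0\|^2}{\varepsilon}+\frac{\varepsilon}{\beta^2}\right)\le\theta. \tag{5.1}$$

*For all sequences $\epsilon_{c,n},\epsilon_{\Phi,n}$, all other parameters and all choices in Step 4, ALDISCR has a run with*

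$$\|x_k-x_*\|\ge1,\qquad f(x_k)\ge f(x_*)+\sigma/2\qquad\text{for all }k.$$

*Each $x_k$ is an exact local minimizer of $\Phi_{n_k}(\cdot,\lambda_k,\mu_k)$, with Hessian at least $\frac{\varepsilon m}4I$. If $\omega_*,\eta_*>0$, the run passes the stopping test after finitely many iterations.*

**Proof.** Since $By_j=0$, inequality (2.2) gives
$$\operatorname{dist}(y_j,V_n)\le(1+\|B\|/\beta)\|y_j-P_ny_j\|\to0.$$
Part (i) follows from Theorem 4.4(ii) and Lemma 4.1(iii).

For (ii), take $n_0$ so large that (2.1) holds and $1\in J(V_n)$ for $n\ge n_0$. Let $M\ge1$ bound the first three derivatives of $g$ on $\|x\|\le2$, and put

$$r=\min\Big\{\frac\delta6,\frac m{4M}\Big\},\qquad M_1=M+\frac{2M^2}m+\frac m2,\qquad \theta=\min\Big\{\frac1{2M_1},\frac{mr^2}{33M^2}\Big\}.$$

Fix $n\ge n_0$, $\mu\le\mu_0$ and $\lambda\in Y_n$ with $\|\lambda\|\le\Lambda:=\max\{\|\lambda_0\|,\varepsilon M/\beta\}$. Let $x^\circ$ satisfy (4.9) for $V=V_n$. Let $K$ be the closed ball of radius $r$ about $x^\circ$ in $X_n$. On $K$ we have $\|x\|\ge1$ and $f=\text{const}+\varepsilon g$. By (2.1), $x^\circ$ has a discrete multiplier $\lambda^\circ$ with $\|\lambda^\circ\|\le\varepsilon M/\beta$.

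Decompose $v\in X_n$ into its components in $V_n$ and orthogonal to $V_n$. Young's inequality and (4.9) give
$$g''(x^\circ)[v,v]\ge\frac m2\|v\|^2-M_1\operatorname{dist}(v,V_n)^2.$$
By (5.1), $\beta^2/(2\mu)\ge\varepsilon M_1$. Using (2.2) and the choice of $r$, we find that $\Phi_n(\cdot,\lambda^\circ,2\mu)$ has Hessian at least $\frac{\varepsilon m}4I$ on $K$. The same is then true of $\Phi_n(\cdot,\lambda,\mu)$.

The first of these two functions is stationary at $x^\circ$, and $c_n(x^\circ)=0$. For $x$ on the boundary of $K$ it follows that

$$\begin{aligned}\Phi_n(x,\lambda,\mu)-\Phi_n(x^\circ,\lambda,\mu)&\ge\frac{\varepsilon mr^2}8+\langle\lambda-\lambda^\circ,c_n(x)\rangle+\frac{\|c_n(x)\|^2}{4\mu}\\&\ge\frac{\varepsilon mr^2}8-4\mu\Lambda^2>0,\end{aligned}$$

since $\mu\Lambda^2\le\varepsilon M^2\theta$. Hence $\Phi_n(\cdot,\lambda,\mu)$ attains its minimum over $K$ at an interior point $x$. With $\bar\lambda=\lambda+c_n(x)/\mu$ we have $P_n(\nabla f(x)+B^*\bar\lambda)=0$, so $\|\bar\lambda\|\le\varepsilon M/\beta\le\Lambda$.

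Both updates thus preserve $\|\lambda_k\|\le\Lambda$, and such a point can be chosen at every iteration. The bound on $f(x_k)$ follows from A2.

Suppose that the run is infinite. Either (a) is eventually always used and $\|c_{n_k}(x_k)\|\le\eta_k$, or $\|c_{n_k}(x_k)\|\le2\Lambda\mu_k\to0$. Also $\omega_k\to0$, and Step 4 forces $\epsilon_{c,n_k}\to0$. The stopping test is therefore met for any positive tolerances. □

If $\dim Y<\infty$, the theorem covers every discretization. In that case we may also take $\varepsilon\le\theta\beta_*^2/4$. Condition (5.1) then holds for every $\mu_0<1$ when the algorithm starts with the exact multiplier.

We now compare this with [14]. Assumption AS7 there bounds the discretization errors at each fixed point, and this is what is verified for Galerkin spaces. The proof of Lemma 5.1 there applies bounds fixed in advance at the moving points $x_k$, which requires some uniformity.

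By Lemma 3.1, the infinite runs of our Theorem 5.1 are not runs of ALINF. So the identification of the two algorithms in [14, Theorem 5.3] does not follow from pointwise consistency. The conclusions of [14] that presuppose compactness or convergence of the discrete iterates are not contradicted.

The natural repair is to require AS7 uniformly on bounded sets. For our problem no approximation on finite-dimensional subspaces with dense union achieves this, whether or not it is stable or of Galerkin type.

**Corollary 5.2** *For the problem of Theorem 4.7, let $V\subset X$ be finite-dimensional with $\operatorname{dist}(y_1,V)\le1/20$. Let $\tilde\Phi$ be the augmented Lagrangian of any differentiable maps $\tilde f:V\to\mathbb R$ and $\tilde c:V\to Y$. There is $x\in V$ with $\|x\|\le\sqrt2$ such that, for every $\mu>0$,*

$$\max_{\mu'\in\{\mu,\mu/2\}}\|\nabla_x\tilde\Phi(x,0,\mu')-\nabla_x\Phi(x,0,\mu')\|\ge\varepsilon\delta/1200.$$

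**Proof.** Take $x=x^\circ$ from Theorem 4.4(ii). The vector
$$2\nabla_x\Phi(x,0,\mu)-\nabla_x\Phi(x,0,\mu/2)=\nabla f(x)$$
is orthogonal to $V$ and has norm at least $\varepsilon\delta/400$. The same combination of gradients of $\tilde\Phi$ lies in $V$. □

### 5.2 The exact threshold

The example exists for every $\kappa>\sigma$. We show that the stopping test is reliable in all remaining cases. For $\kappa<\sigma$, a secant inequality of the type (5.3) below is known; see Liao, Ding and Zheng [12, Theorem 3.1]. Smoothness allows us to include $\kappa=\sigma$, and the rest is a standard saddle point estimate.

**Theorem 5.3** *Let A1 and A2 hold with $\kappa\le\sigma$, and let (2.1) hold at level $n$. Put $d_n=\operatorname{dist}(x_*,X_n)+\operatorname{dist}(\lambda_*,Y_n)$. Then, for all $(x,\lambda)\in X_n\times Y_n$,*

$$\|x-x_*\|\le C\big(\|P_n\nabla_x\ell(x,\lambda)\|+\|c_n(x)\|+d_n\big), \tag{5.2}$$

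*where $C$ depends only on $\sigma,L,\|B\|$ and $\beta$. In particular, if ALDISCR stops at this level, then $\|x_k-x_*\|\le C(\omega_*+\eta_*+d_n)$.*

**Proof.** Let $F=\ell(\cdot,\lambda_*)-f(x_*)$ and $e=x-x_*$. For $0<t<1$, expansions at $x_*$ and at $x$ give

$$\frac{Lt^2}2\|e\|^2\ge F(x_*+te)\ge\frac\sigma2\|e\|^2-(1-t)\langle\nabla F(x),e\rangle-\frac\sigma2(1-t)^2\|e\|^2.$$

Taking $t=\sigma/(\sigma+L)$, we obtain

$$\langle\nabla F(x),e\rangle\ge\frac{\sigma^2}{2L}\|e\|^2. \tag{5.3}$$

Let $\Delta$ be the sum in parentheses in (5.2), and put
$$R=\nabla_x\ell(x,\lambda)=\nabla F(x)+B^*(\lambda-\lambda_*).$$
Applying (2.1) to $\lambda-Q_n\lambda_*$ gives
$$\beta\|\lambda-Q_n\lambda_*\|\le\|P_nR\|+L\|e\|+\|B\|d_n.$$
Thus $\|\lambda-\lambda_*\|+\|R\|\le C_1(\|e\|+\Delta)$. It follows that

$$\begin{aligned}\langle\nabla F(x),e\rangle&=\langle P_nR,e\rangle+\langle R,(I-P_n)e\rangle-\langle\lambda-\lambda_*,c_n(x)\rangle+\langle(I-Q_n)\lambda_*,Be\rangle\\&\le C_2\Delta(\|e\|+\Delta).\end{aligned}$$

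Combining this with (5.3) proves (5.2). For the last claim take $\lambda=\lambda_k+c_n(x_k)/\mu_k$. □

### 5.3 Warm starts

The runs in Theorem 5.1 use the freedom to choose any approximate stationary point in Step 1. An implementation would usually descend from the previous iterate. We say that a run uses *exact warm-started descent* from $x_{-1}\in X_{n_0}$ if, for each $k$:

- $x_k$ is a stationary point of $\Phi_{n_k}(\cdot,\lambda_k,\mu_k)$;
- $x_k$ is joined to $x_{k-1}$ by a path in $X_{n_k}$ on which this function does not exceed its value at $x_{k-1}$.

If the spaces and parameters are fixed before the problem, all such runs can be made to fail.

**Theorem 5.4** *Let $X=\mathbb R\times H$ with $\dim H=\infty$, let $Y=\mathbb R$, and let $c(t,v)=t$. Fix a discretization $X_n=\mathbb R\times H_n$, $Y_n=\mathbb R$. Fix all data of ALDISCR, with $\lambda_0=0$ and $\dim H_{n_0}\ge4$, and let Step 4 choose the least admissible level.*

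*For any $0<\sigma<\kappa$ there are $f\in C^\infty$ satisfying A1–A3 with $(x_*,\lambda_*)=(0,0)$, and a nonempty open set $O\subset X_{n_0}$, with the following property. Runs using exact warm-started descent exist from every $x_{-1}\in O$, and all of them satisfy $\|x_k-x_*\|\ge1$ for all $k$.*

The proof is in Appendix C. It uses a valley along which each refinement moves the iterate forward, while the true gradient keeps pointing out of the current space.

## 6 Conclusion

Convergence of all runs of ALINF does not carry over to ALDISCR, even when stable spaces and error bounds are tailored to the problem. For affine constraints, bounded Hessians and stable spaces, the stopping test is reliable when $\kappa\le\sigma$. For every $\kappa>\sigma$, one problem with a global error bound has spurious solutions in all stable discretizations.

The examples are constructed rather than taken from applications, and the constant in their error bound is large. They say nothing against methods that minimize the subproblems globally or refine by estimating the undiscretized gradient at the current iterate.

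## References

[1] W. Arendt, I. Chalendar and R. Eymard. Galerkin approximation of linear problems in Banach and Hilbert spaces. arXiv:1908.03326.

[2] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.

[3] W.-J. Beyn and E. Doedel. Stability and multiplicity of solutions to discretizations of nonlinear ordinary differential equations. *SIAM J. Sci. Statist. Comput.* 2, 1981.

[4] F. Brezzi, J. Rappaz and P.-A. Raviart. Finite dimensional approximation of nonlinear problems, Part I. *Numer. Math.* 36, 1980.

[5] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[6] A. R. Conn, N. Gould, A. Sartenaer and Ph. L. Toint. Convergence properties of an augmented Lagrangian algorithm for optimization with a combination of general equality and linear constraints. *SIAM J. Optim.* 6, 1996.

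[7] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.* 47, 1974.

[8] T. Furuya, M. Puthawala, M. V. de Hoop and M. Lassas. Can neural operators always be continuously discretized? arXiv:2412.03393.

[9] W. W. Hager. Multiplier methods for nonlinear optimal control. *SIAM J. Numer. Anal.* 27, 1990.

[10] C. Kanzow and D. Steck. On error bounds and multiplier methods for variational problems in Banach spaces. *SIAM J. Control Optim.* 56, 2018.

[11] S. Li and M. Willem. Applications of local linking to critical point theory. *J. Math. Anal. Appl.* 189, 1995.

[12] F.-Y. Liao, L. Ding and Y. Zheng. Error bounds, PL condition, and quadratic growth for weakly convex functions, and linear convergences of proximal point methods. arXiv:2312.16775.

[13] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[14] E. W. Sachs and A. Sartenaer. A class of augmented Lagrangian algorithms for infinite-dimensional optimization with equality constraints. Report, FUNDP, Namur, 2005.

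[15] R. Schaback. All well-posed problems have uniformly stable and convergent discretizations. arXiv:1403.3600.

## Appendix

### A Proof of Lemma 4.3

Fix $j$, and put $s_1=\langle x,a\rangle$, $s_2=\langle x,b\rangle$ and $t=\|x\|^2$. Then
$$q_j=\frac{25t-24s_1^2-25s_2^2}{(s_1+s_2)^2}.$$
Hence $\|x\|^2+w_j(x)=G(s_1,s_2,t)$ for a function $G$ that is smooth on $\{t\ge s_1^2+s_2^2\}$.

Off $S_j$ we have $\partial_tG=1$. On $S_j$,
$$\partial_tG=A_1+\frac{25\delta}{D^2}A_2.$$
By (4.8), both weights $1$ and $25\delta/D^2$ lie in $[6\delta,9]$. So (4.4) gives
$$\partial_tG\ge\frac{6\delta}4-\frac{9\delta}{24}\ge\delta.$$
The Hessian is $2\partial_tG\,I$ plus an operator with range in $\operatorname{span}\{x,a,b\}$. This proves the second assertion.

Now let $x_i\rightharpoonup x$. Pass to a subsequence along which $g(x_i)$ tends to its lower limit and $\|x_i\|^2\to t\ge\|x\|^2$. Recall that $|g-\|\cdot\|^2|\le\delta\xi$. If $t-\|x\|^2\ge2\delta\xi$, then $\lim g(x_i)\ge t-\delta\xi\ge g(x)$.

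Otherwise $\|x_i-x\|^2\to t-\|x\|^2<2\delta\xi<\delta^2/36$. The open ball of radius $\delta/6$ about $x$ meets at most one $S_j$, so $g$ is represented there by a single $G$. Therefore
$$\lim g(x_i)=G(s_1,s_2,t)\ge G(s_1,s_2,\|x\|^2)=g(x).\qquad\square$$

### B Proof of Lemma 4.6

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $R(s)=\int_0^s\chi(t/h)\,dt$ and $\chi_h(\rho)=\chi(\rho/h-1)$. Then $(s-h)_+\le R(s)\le s_+$ and $0\le R'\le1$. Define $\varphi(0)=0$ and

$$\varphi'(\rho)=\kappa'(1-\chi_h(\rho))\rho+\kappa'\chi_h(\rho)R(1-\rho)+R(\rho-1-h)/h.$$

We have $R(1-\rho)\ge\rho$ on $[0,1/4]$, which contains the support of $\chi_h'$. Hence $\varphi''\ge-\kappa'$ everywhere, and $\varphi\ge\kappa'\rho^2/2$ on $[0,1/4]$. All other properties are immediate, except the growth bound for $\rho\ge1/4$.

As $h\to0$, $\varphi$ converges uniformly on $[0,1]$ to $\kappa'(\rho-\rho^2/2)\ge\kappa'\rho^2/2$. This gives the bound on $[1/4,1]$ for small $h$.

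For $\rho\ge1$, put $s=(\rho-1-2h)_+$. Then $\varphi(\rho)\ge\varphi(1)+s^2/(2h)$, and the Cauchy–Schwarz inequality gives

$$\rho^2\le(1+2h+s)^2\le\Big(\frac{(1+2h)^2}{2\varphi(1)}+h\Big)\,2\varphi(\rho).$$

The factor in parentheses tends to $1/\kappa'<1/\sigma$ as $h\to0$. □

### C Proof of Theorem 5.4

Take $\varphi$ and $\delta$ as in Theorem 4.7. We shall use

$$f(t,v)=\frac\sigma2t^2+\varphi(\|v\|)+\varepsilon\big(\|v\|^2+w(v)\big),$$

with a single term $w$ of the form (4.1) in layer $0$.

If $\lambda_k=0$, stationarity forces $t=0$. Update (a) is then used, and $\lambda_{k+1}=0$. Hence $\lambda_k=0$ and $\mu_k=\mu_0$ throughout, and the levels $n_k$ do not depend on $w$. Continue this sequence of levels without regard to the stopping test. It tends to infinity, because $\epsilon_{\Phi,n}>0$ and $\omega_k\to0$.

Let $W_2\subsetneq W_3\subsetneq\cdots$ be the distinct spaces among the $H_{n_k}$. Choose orthonormal vectors $e,a_0,a_1,a_2\in W_2$, and unit vectors $a_J\in W_J\cap W_{J-1}^\perp$ for $J\ge3$.

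*A curve.* Choose $u_0\in(0,1)$ with $\Psi''>0$ on $[-u_0,u_0]$, and $\iota\in(0,1]$ with $\Psi(\pm u_0)\ge\Psi(0)+\iota$. Let $\Theta(s)=\exp(-1/(s(3-s)))$ on $(0,3)$, and $\Theta=0$ elsewhere. Choose $t_0\in(0,1)$ so that $\Theta^2$ is convex on $(-\infty,t_0]$. For $0<r_0\le\Theta(t_0)$ and $s\ge1$, put

$$\Gamma_0(s)=\sum_{j\ge0}\Theta(s-j)a_j,\qquad r(s)=r_0\sqrt{1+\iota\exp(-s)},$$
$$\Gamma(s)=\Gamma_0(s)+r(s)\frac{\Gamma_0(s+3)}{\|\Gamma_0(s+3)\|}.$$

Given $1\le s<s'$, choose $j\ge0$ with $s'-j\in[1/4,5/4)$. The function $\Theta$ is nondecreasing up to $3/2$, and $\Theta'$ has a positive minimum on $[1/8,5/4]$. The $a_j$ coordinate therefore gives
$$\|\Gamma_0(s')-\Gamma_0(s)\|\ge2c_0\min\{1,s'-s\}$$
for some $c_0>0$. For small $r_0$ the same bound holds for $\Gamma$ with constant $c_0$. Also, $\Gamma$ and each of its derivatives are bounded independently of $r_0$.

*Coordinates near the curve.* Let $T$ consist of the points

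$$z=\Gamma(s)+\nu,\qquad s>1,\quad \nu\perp e,\quad \nu\perp\Gamma'(s),\quad\|\nu\|<2r_0.$$

For small $r_0$ this representation is unique. Indeed, two parameters for the same $z$ differ by at most $4r_0/c_0$. Both are critical points of $\|z-\Gamma(\cdot)\|^2$, which is strictly convex between them.

Apply the implicit function theorem to $\langle z-\Gamma(s),\Gamma'(s)\rangle=0$. It shows that $T$ is open in $e^\perp$, and that $s$ and $\nu$ are smooth functions of $z$ with bounded derivatives of each order. It also gives

$$\nabla\|\nu\|^2=2\nu,\qquad \nabla s=\frac{\Gamma'(s)}{\|\Gamma'(s)\|^2-\langle\nu,\Gamma''(s)\rangle}. \tag{C.1}$$

*The function $w$.* Let $\psi$ be smooth, with $\psi(1)=2$, $\psi'<0$ on $[1,2)$, and $\psi=0$ on $[2,\infty)$. For $v=\rho(e+z)$ with $\rho>0$ and $z\in T$, define
$$q(v)=\frac{\|\nu\|^2}{2r_0^2}+\psi(s).$$
Let $U=\{q<2\}$, and define $w$ by (4.1).

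On the corresponding set $S$, the numbers $\rho$, $s-1$ and $2r_0-\|\nu\|$ are bounded away from zero. Along a convergent sequence in $S$, the parameter $s$ is bounded, by the lower bound on chords of $\Gamma$. Thus $S$ is closed, and $w$ is smooth with bounded derivatives.

The two gradients in (C.1) are orthogonal, and $\|\nabla s\|$ is bounded below. If $q\ge1/2000$, one of its two terms is at least $1/4000$. So $\|\nabla q\|$ is bounded below on that part of $S$. By (4.3) and (4.4), $\|\nabla(\|v\|^2+w)\|\ge c_1\|v\|$ for some $c_1>0$. For small $\varepsilon$, A1–A3 now follow as in Theorem 4.7.

*The distance to $W_J$.* For $J\ge2$ let $I_J=[J,J+1+t_0]$. The vector $\Gamma_0(s)$ involves only indices $j<s$, and $\Gamma_0(s+3)$ only indices $j>s$. Hence, on $I_J$,

$$\Delta_J(s):=\operatorname{dist}(\Gamma(s),W_J)^2=r(s)^2+\Theta(s-J-1)^2.$$

This function is strictly convex, is at least $r(J)^2$ at both endpoints, and has negative derivative at $J+1$. It therefore has a unique critical point $s_J$, and

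$$J+1<s_J<J+1+t_0,\qquad \Delta_J(s_J)<r(J+1)^2. \tag{C.2}$$

Let $z_J$ be the projection of $\Gamma(s_J)$ onto $W_J$. Since $\Delta_J'(s_J)=0$, we have $z_J\in T$ with parameter $s_J$. Let $v_J$ be the positive multiple of $e+z_J$ with $u=0$.

*Trapping.* Consider the compact set

$$K_J=\{v\in W_J\cap U:\ s\in I_J,\ \|\nu\|\le r(J),\ |u|\le u_0\}.$$

On $K_J$ we have $\|\nu\|^2\ge\Delta_J(s)>r_0^2$, so $1/2<q\le1$. By (4.5), $f(0,v)=\text{const}+\varepsilon\delta(q+\Psi(u))$ there. Let $F_J$ be the value of this expression when $q=r(J)^2/(2r_0^2)$ and $u=0$.

At a boundary point of $K_J$ in $W_J$, either $\|\nu\|=r(J)$ or $|u|=u_0$. The first case includes the endpoints of $I_J$. In both cases $f(0,v)\ge F_J$, in the second by the choice of $\iota$.

Next, let $v$ be a stationary point of $f(0,\cdot)|_{W_J}$ in the interior of $K_J$. The radial derivative gives $\Psi'(u)=0$, so $u=0$. Then (C.1) gives $\nu\perp W_J$. Thus $z$ is the projection of $\Gamma(s)$ onto $W_J$, and $\Delta_J'(s)=-2\langle\nu,\Gamma'(s)\rangle=0$. We conclude that $v=v_J$.

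Call $(t,v)$ *trapped at $J$* if $v\in K_J$ and $\Phi((t,v),0,\mu_0)<F_J$. Since $\Phi((t,v),0,\mu_0)\ge f(0,v)$, the $v$-component of an admissible path from a trapped point cannot reach the boundary of $K_J$. An exact warm-started descent step in $\mathbb R\times W_J$ must therefore end at $(0,v_J)$. By (C.2), this point is trapped both at $J$ and at $J+1$.

Let $O$ be the set of points trapped at $2$. It is open in $X_{n_0}$ and contains $(0,v_2)$. By induction, every iterate of a run from $O$ is one of the points $(0,v_J)$, and these have norm at least one.

*Existence of the runs.* If $x_{k-1}$ is stationary, take $x_k=x_{k-1}$. Otherwise a short gradient step enters a component of the strict sublevel set at the value of $x_{k-1}$. This component is open, bounded and path connected. The function $\Phi_{n_k}$ attains its minimum over the closure of the component at an interior point, which is an admissible $x_k$. □
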